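# Short Proofs for Lambek Calculi with Subtyping

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dörre and Manandhar extend the product-free Lambek calculus by a preorder on basic types. They prove completeness and cut elimination, with or without associativity and permutation. For the associative calculus without permutation they also prove that grammars with a finite lexicon are context-free, by reduction to Pentus's theorem. We prove all three results from the definitions. A single induction on formulae gives completeness and cut elimination together. For context-freeness we write sequents on a circle, which turns the four slash rules into two operations on words, and we use sets of words as nonterminals. Neither Pentus's theorem nor an interpolation theorem for the calculus is used.

## 1 Background

Constraint-based grammars describe a category by a formula of some base logic, and entailment between such formulae orders the categories. Dörre and Manandhar [5] showed that this ordering can be added to Lambek's calculus [7] by changing only the axioms. Their central result is that the combined system is complete for string semantics. They also show that *Cut* is redundant and that the associative, noncommutative system generates only context-free languages. These are Theorems 3, 7 and 9 of [5].

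Their three proofs use different methods. Completeness is shown with a canonical model of the kind introduced by Buszkowski [3], whose verification needs *Cut* and the derivability of $A\Rightarrow A$. Cut elimination combines a lemma on subtypes with the usual transformations of proofs. Context-freeness is reduced to Pentus's theorem [10] [11], which contains nearly all of the difficulty.

Pentus's proof uses interpolation, thin sequents and an interpretation in a free group. Recently Lin and Wang [8] proved a more general theorem, replacing the last two tools by distances in a graph attached to a derivation. Theirs is the closest work to ours. When subtyping is the only extension their graph is a tree, and we use that same tree. Their proof still rests on an interpolation lemma for the calculus with product. It constructs a formula and two derivations for every position of a fragment relative to every rule.

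Our main simplification is to remove this proof-theoretic analysis. We attach a set of words to every arc of a circular sequent, all at once. Only one operation creates new sets, and one equation defines them. The orthogonality used here is that of phase semantics [6] in its cyclic form [13]. The use of such closed sets of words as nonterminals is due to Clark [4].

For completeness we use Okada's semantic method of cut elimination [9], which is closely related to normalisation by evaluation [2] [12]. That method is not new. We adapt it with a valuation that makes any lemma on subtypes unnecessary.

Section 2 introduces circular sequents by an example. Section 3 gives the calculi and the three theorems, and Section 4 applies them to base logics. Section 5 compares the proofs with earlier ones. The combinatorial part of the context-freeness proof is in the appendix.

## 2 Sequents on a Circle

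In the analysis of coordination by Bayer and Johnson [1], which motivates [5], a verb may strengthen the requirement on its object. Let $a=np\wedge acc\wedge dat$ and $b=np\wedge acc$. From $a\Rightarrow b$ and $vp\Rightarrow vp$, the left rule for $/$ gives $vp/b\odot a\Rightarrow vp$. The right rule then gives $vp/b\Rightarrow vp/a$.

Write $U\Rightarrow C$ as the word $U\,\overline C$ and allow words to be rotated. The derivation becomes

$$
a\,\overline b\ \text{ and }\ \overline{vp}\;vp
\quad\longmapsto\quad a\;\overline{vp}\;(vp/b)
\quad\longmapsto\quad (vp/b)\;a\;\overline{vp}
\quad\longmapsto\quad (vp/b)\;\overline{vp/a}.
$$

The first step joins two words, replacing one letter of each by a single new letter. The second is a rotation. The third merges two adjacent letters. Each new letter is as large as the two that it replaces taken together. These are the only features of the slash rules that the context-freeness proof needs.

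## 3 Lambek calculi with subtyping

### 3.1 Syntax and semantics

Fix a nonempty set $\mathcal B$ of basic types and a preorder $\preceq$ on it.

**Definition 1** *Formulae are built from $\mathcal B$ by forming $A/B$ and $B\backslash A$. G-terms are built from formulae by a binary operation $\odot$; there is no empty G-term. A sequent $U\Rightarrow A$ consists of a G-term and a formula.*

There are four variants. G-terms are identified modulo associativity in $\mathsf L_\preceq$, modulo commutativity in $\mathsf{NLP}_\preceq$, modulo both laws in $\mathsf{LP}_\preceq$, and modulo neither in $\mathsf{NL}_\preceq$.

**Definition 2** *A model consists of a nonempty set $W$, a binary operation $\cdot$ obeying the laws of the variant, and a set $[\![A]\!]\subseteq W$ for each formula $A$, such that*

- *$[\![b]\!]\subseteq[\![c]\!]$ whenever $b\preceq c$;*
- *$[\![A/B]\!]=\{x\mid x\cdot y\in[\![A]\!]\text{ for all }y\in[\![B]\!]\}$;*
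- *$[\![B\backslash A]\!]=\{x\mid y\cdot x\in[\![A]\!]\text{ for all }y\in[\![B]\!]\}$.*

Thus any monotone assignment of subsets of $W$ to the basic types determines a model. Put $[\![U\odot V]\!]=\{x\cdot y\mid x\in[\![U]\!],\ y\in[\![V]\!]\}$. A sequent $U\Rightarrow A$ is *valid* if $[\![U]\!]\subseteq[\![A]\!]$ in every model.

### 3.2 Gentzen calculi

A context $\Gamma[\ ]$ is a G-term with one hole, possibly the hole alone. All four variants have the following rules.

$$
(Ax)\ \frac{}{b\Rightarrow c}\ \text{ if } b\preceq c
\qquad\qquad
(Cut)\ \frac{V\Rightarrow A\qquad \Gamma[A]\Rightarrow C}{\Gamma[V]\Rightarrow C}
$$

$$
(/L)\ \frac{V\Rightarrow B\qquad \Gamma[A]\Rightarrow C}{\Gamma[A/B\odot V]\Rightarrow C}
\qquad\qquad
(/R)\ \frac{U\odot B\Rightarrow A}{U\Rightarrow A/B}
$$

$$
(\backslash L)\ \frac{V\Rightarrow B\qquad \Gamma[A]\Rightarrow C}{\Gamma[V\odot B\backslash A]\Rightarrow C}
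\qquad\qquad
(\backslash R)\ \frac{B\odot U\Rightarrow A}{U\Rightarrow B\backslash A}
$$

We write $\vdash$ for derivability and $\vdash_0$ for derivability without *Cut*.

### 3.3 Soundness and completeness

**Theorem 3** *In each of the four variants, every derivable sequent is valid, and every valid sequent is derivable without Cut.*

PROOF. The axioms are valid, and the right rules preserve validity, by Definition 2. If the first premise of a left rule or of *Cut* is valid, the rule replaces $A$ by a G-term whose denotation lies in $[\![A]\!]$. This can only shrink the denotation of the antecedent. Soundness follows.

For completeness, let $W$ be the set of G-terms with the operation $\odot$, and put

$$[\![b]\!]=\{U\mid\ \vdash_0 U\Rightarrow c\ \text{ for every basic type } c\succeq b\}.$$

This assignment is monotone by transitivity, so it determines a model. Say that $U$ *stands for* $A$ if

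$$\vdash_0\Gamma[A]\Rightarrow C\quad\text{implies}\quad\vdash_0\Gamma[U]\Rightarrow C\qquad\text{for all }\Gamma[\ ]\text{ and }C.$$

Every formula stands for itself. We prove by induction on the formula $D$:

1. if $U$ stands for $D$, then $U\in[\![D]\!]$;
2. if $U\in[\![D]\!]$, then $\vdash_0U\Rightarrow D$.

Let $D=b$ be basic. For (1), replace $b$ by $U$ on the left of each axiom $b\Rightarrow c$. For (2), take $c=b$.

Let $D=A/B$. For (1), take $V\in[\![B]\!]$, so that $\vdash_0V\Rightarrow B$ by induction. If $\vdash_0\Gamma[A]\Rightarrow C$, then $\vdash_0\Gamma[A/B\odot V]\Rightarrow C$ by $(/L)$, and so $\vdash_0\Gamma[U\odot V]\Rightarrow C$. Thus $U\odot V$ stands for $A$, and it lies in $[\![A]\!]$ by induction. Hence $U\in[\![A/B]\!]$.

For (2), we have $B\in[\![B]\!]$ by induction, so $U\odot B\in[\![A]\!]$. By induction $\vdash_0U\odot B\Rightarrow A$, and $(/R)$ applies. The case $D=B\backslash A$ is the mirror image.

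By (1), each formula belongs to its own denotation, and therefore so does each G-term. If $U\Rightarrow A$ is valid, then $U\in[\![U]\!]\subseteq[\![A]\!]$, and (2) gives $\vdash_0U\Rightarrow A$. □

### 3.4 Some properties of the calculi

#### 3.4.1 Cut elimination

**Theorem 4 (Cut Elimination)** *In each of the four variants, every derivable sequent is derivable without Cut.*

PROOF. Apply the two halves of Theorem 3 in turn. □

#### 3.4.2 Context-freeness

We now work in $\mathsf L_\preceq$, where G-terms are nonempty strings of formulae.

**Definition 5** *An $\mathsf L_\preceq$ grammar $G=(\alpha,S)$ over a finite alphabet $\mathcal T$ consists of a formula $S$ and a finite set $\alpha(t)$ of formulae for each $t\in\mathcal T$. Its language $L(G)$ consists of the words $t_1\dots t_n$ such that $\vdash A_1\dots A_n\Rightarrow S$ for some choice of $A_i\in\alpha(t_i)$.*

**Theorem 6 (Context-freeness)** *Every $\mathsf L_\preceq$ grammar generates a context-free language.*

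We derive this from a statement about the operations of Section 2.

**Definition 7** *A cyclic system has a finite alphabet $\Sigma$, a positive integer weight $|x|$ for each letter, and a set of two-letter words called axioms. It also has a set of merging triples and a set of joining triples. Each triple $(x,y,z)\in\Sigma^3$ of either kind satisfies $|x|+|y|\le|z|$.*

*The language $K$ of the system is the least set that contains the axioms and is closed under the following rules, in which $u$ and $v$ are nonempty words:*

- *(Rotate) if $uv\in K$, then $vu\in K$;*
- *(Merge) if $uxy\in K$ and $(x,y,z)$ is merging, then $uz\in K$;*
- *(Join) if $ux\in K$, $vy\in K$ and $(x,y,z)$ is joining, then $uvz\in K$.*

**Theorem 8** *For every cyclic system and every letter $s$, the language $\{u\in\Sigma^+\mid us\in K\}$ is context-free.*

The appendix proves this from Definition 7 alone.

PROOF OF THEOREM 6. Let $\Phi$ be the finite set of subformulae of $S$ and of the lexical types. The alphabet has letters $A$ and $\overline A$ for each $A\in\Phi$. The weight of both is the number of occurrences of basic types in $A$. The axioms are the words $b\,\overline c$ with $b,c\in\Phi$ and $b\preceq c$.

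For each $A/B$ and $B\backslash A$ in $\Phi$, take the triples in the table. The middle columns show the Gentzen rules, with each sequent $U\Rightarrow C$ written as a rotation of $U\,\overline C$. The context $\Gamma[\ ]$ is $P[\ ]Q$, where the strings $P,Q$ may be empty.

| Rule | Premises | Conclusion | Triple |
|---|---|---|---|
| $/R$ | $U\,B\,\overline A$ | $U\,\overline{A/B}$ | merging $(B,\ \overline A,\ \overline{A/B})$ |
| $\backslash R$ | $U\,\overline A\,B$ | $U\,\overline{B\backslash A}$ | merging $(\overline A,\ B,\ \overline{B\backslash A})$ |
| $/L$ | $V\,\overline B$ and $Q\overline CP\,A$ | $V\,Q\overline CP\,(A/B)$ | joining $(\overline B,\ A,\ A/B)$ |
| $\backslash L$ | $Q\overline CP\,A$ and $V\,\overline B$ | $Q\overline CP\,V\,(B\backslash A)$ | joining $(A,\ \overline B,\ B\backslash A)$ |

By induction, each word of $K$ has exactly one barred letter and at least one other letter, so it represents a unique sequent. On such words the instances of Merge and Join are exactly those in the table. A cut-free derivation contains only subformulae of its conclusion. Hence, by Theorem 4,

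$$\{u\mid u\,\overline S\in K\}=\{U\in\Phi^+\mid\ \vdash U\Rightarrow S\}.$$

Theorem 8 gives a context-free grammar for this language. Turn each terminal $A$ into a new nonterminal with productions $A\to t$ for all $t$ such that $A\in\alpha(t)$. The resulting grammar generates $L(G)$. □

## 4 Layering over a base logic

The entailment relation $\models_{\mathsf{BL}}$ between single formulae of a base logic is a preorder. The layered logic $\mathsf{L(BL)}$ of [5] is defined as $\mathsf L_\preceq$ for this preorder, so all three theorems apply to it.

In particular, a sequent is valid exactly when the four slash rules derive it from entailments of the base logic. Read upwards, each rule removes a slash and can be applied in only finitely many ways. Validity is therefore decidable whenever $\models_{\mathsf{BL}}$ is, and the base logic is consulted only as a black box. Grammars over $\mathsf{L(BL)}$ generate context-free languages whether or not $\models_{\mathsf{BL}}$ is decidable.

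## 5 Discussion

The completeness proof of [5] is already short, and ours is of similar length. The saving lies in what it replaces. The slash clauses hold in our model by definition, and no separate derivation of $A\Rightarrow A$ is needed. Since the argument never uses *Cut*, it also replaces Lemma 11 of [5] and the whole cut reduction argument.

For context-freeness, the fair comparison is with the proof of Lin and Wang [8] restricted to subtyping. That proof adds product to the calculus and eliminates *Cut* from the enlarged system. Its interpolation lemma distinguishes five positions of a fragment for each left slash rule, and also treats the right slash rules and the product rules. Binary reduction then replaces two formulae by an interpolant, and the argument starts again with a derivation of the new sequent.

In our proof the sets of Lemma 10 take over the role of interpolants. They need not be expressible by formulae, so the calculus is not enlarged and no interpolating derivations are built. On a circle, an arc and its complement are treated alike, which leaves only one kind of new arc at a Join. The sets are compatible with one another, so a whole parse tree is read off a single derivation.

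The method also covers product. The left product rule is a Merge with triple $(A,B,A\bullet B)$, and the right product rule is a Join with triple $(\overline A,\overline B,\overline{A\bullet B})$. Lambek [7] proved that *Cut* is redundant in his calculus with product. With that result, Theorem 8 gives Pentus's theorem for the full calculus.

We do not recover the whole theorem of [8]. The rule used there for an assumption $p\odot q\Rightarrow r$ is a Join that violates our weight condition, and we do not treat brackets.

## 6 Conclusion

Completeness and cut elimination for the four product-free calculi with subtyping follow from one induction on formulae. Context-freeness of $\mathsf L_\preceq$ grammars then takes one induction on circular words and an elementary fact about trees. In both arguments the subtype ordering matters only at the basic types.

## Appendix

### Proof of Theorem 8

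Fix a cyclic system with language $K$. Juxtaposition of sets of words denotes concatenation. For $X\subseteq\Sigma^+$ put

$$X^\perp=\{v\in\Sigma^+\mid Xv\subseteq K\}.$$

Since $K$ is closed under rotation, for $X,Y\subseteq\Sigma^+$ we have

$$XY\subseteq K\iff Y\subseteq X^\perp\iff X\subseteq Y^\perp. \tag{1}$$

As $\perp$ reverses inclusions, it follows that $X\subseteq X^{\perp\perp}$ and $X^{\perp\perp\perp}=X^\perp$.

Let $\mathcal N_1$ consist of the sets $\{x\}^\perp$ and $\{x\}^{\perp\perp}$ for $x\in\Sigma$. For $n\ge2$, let $\mathcal N_n$ consist of the sets $(XY)^\perp$ and $(XY)^{\perp\perp}$ with $X\in\mathcal N_h$, $Y\in\mathcal N_{n-h}$ and $0<h<n$. Each family $\mathcal N_n$ is finite.

#### Charts

Write a word of length $n\geq 2$ clockwise on a circle. There are $n$ *gaps* between its letters, and each letter runs from one gap to the next.

**Definition 9** *A chart for the word consists of a finite tree and a set $I_{ij}\subseteq\Sigma^+$ for each ordered pair of distinct gaps. The gaps are distinct vertices of the tree, which may have other vertices too. Writing $d$ for distance in the tree, we require:*

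*(a) $I_{ji}=I_{ij}^\perp$ and $I_{ij}\in\mathcal N_{d(i,j)}$;*

*(b) if the letter $x$ runs from $i$ to $j$, then $x\in I_{ij}$ and $d(i,j)\le|x|$;*

*(c) $I_{ij}I_{jk}\subseteq I_{ik}$ whenever $i,j,k$ are distinct gaps in clockwise order.*

By (a) and (1), the inclusion in (c) is equivalent to $I_{ij}I_{jk}I_{ki}\subseteq K$. It therefore suffices to check it for one of the three rotations of $(i,j,k)$.

**Lemma 10** *Every word of $K$ has a chart.*

PROOF. We use induction on the generation of $K$. Rotate does not change the circle.

*Axiom $xy$.* Let $x$ run from gap $0$ to gap $1$. Take a single edge as the tree, and put $I_{01}=\{x\}^{\perp\perp}$ and $I_{10}=\{x\}^\perp$. Then $x\in I_{01}$ and $y\in I_{10}$, so (a) and (b) hold. Condition (c) is vacuous.

*Merge, from $uxy$ to $uz$.* Let $x$ run from $i$ to $j$, and $y$ from $j$ to $k$. These gaps are distinct because $u$ is nonempty. Keep the chart, but stop counting the vertex $j$ as a gap. Only (b) for $z$ needs checking.

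We have $d(i,k)\le|x|+|y|\le|z|$. Also $xy\in I_{ij}I_{jk}\subseteq I_{ik}$, so $I_{ki}\,xy\subseteq K$. Merge gives $I_{ki}\,z\subseteq K$, that is, $z\in I_{ik}$.

*Join, from $ux$ and $vy$ to $uvz$.* In $uvz$, let $p$ be the gap before $u$, let $q$ be the gap between $u$ and $v$, and let $r$ be the gap after $v$. Order the gaps linearly, clockwise from $p$ to $r$.

Identify the gaps from $p$ to $q$ with those of $ux$, where $x$ runs from $q$ to $p$. Identify the gaps from $q$ to $r$ with those of $vy$, where $y$ runs from $r$ to $q$. Glue the two trees at the single vertex $q$, which preserves the distances within each. Keep the sets of both charts, and for $i<q<k$ put

$$I_{ki}=(I_{iq}I_{qk})^\perp,\qquad I_{ik}=I_{ki}^\perp.$$

Condition (a) holds because $d(i,k)=d(i,q)+d(q,k)$ and $X^{\perp\perp\perp}=X^\perp$.

For (b), the only new letter is $z$, which runs from $r$ to $p$. We have $d(r,p)\le|x|+|y|\le|z|$. The old charts give $I_{pq}\,x\subseteq K$ and $I_{qr}\,y\subseteq K$. Join gives $I_{pq}I_{qr}\,z\subseteq K$, that is, $z\in I_{rp}$.

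For (c), take $i<j<k$. The triple belongs to an old chart unless $i<q<k$. In that case:

- If $j=q$, then $I_{iq}I_{qk}\subseteq(I_{iq}I_{qk})^{\perp\perp}=I_{ik}$.
- If $j<q$, then $I_{ki}I_{ij}I_{jq}I_{qk}\subseteq I_{ki}I_{iq}I_{qk}\subseteq K$. Hence $I_{ki}I_{ij}\subseteq(I_{jq}I_{qk})^\perp=I_{kj}$.
- If $j>q$, then $I_{iq}I_{qj}I_{jk}I_{ki}\subseteq I_{iq}I_{qk}I_{ki}\subseteq K$. Hence $I_{jk}I_{ki}\subseteq(I_{iq}I_{qj})^\perp=I_{ji}$.

Each line proves (c) for a rotation of $(i,j,k)$. □

#### The grammar

The next lemma is the tree form of Pentus's cancellation lemma for free groups [10]. In [8], a theorem on powers of chordal graphs serves the same purpose.

**Lemma 11** *Let $g_0,\dots,g_l$, with $l\ge2$, be vertices of a tree. Suppose that $d(g_0,g_l)\le m$ and that $d(g_{h-1},g_h)\le m$ for $1\le h\le l$. Then $d(g_{h-1},g_{h+1})\le m$ for some $h$ with $0<h<l$.*

PROOF. Root the tree at $g_0$. If $g_2$ has depth at most $m$, take $h=1$. Otherwise choose $g=g_h$ of greatest depth among $g_0,\dots,g_l$. Its depth exceeds $m$, so $0<h<l$.

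Call the two vertices $g_{h-1},g_{h+1}$ by the names $e,f$, and let $e',f'$ be their deepest common ancestors with $g$. Choose the names so that $e'$ is at least as deep as $f'$. Then $e'$ lies on the path from $g$ to $f$. Since $e$ is no deeper than $g$,

$$d(e,f)\le d(e,e')+d(e',f)\le d(g,e')+d(e',f)=d(g,f)\le m.\qquad\square$$

**Proof of Theorem 8.** Let $m$ be the largest weight of a letter. The nonterminals are the members of $\mathcal N_1\cup\dots\cup\mathcal N_m$ and a new start symbol $\sigma$. The productions are

$$X\to Y\,Z\ \text{ if }YZ\subseteq X,\qquad X\to x\ \text{ if }x\in X\cap\Sigma,\qquad \sigma\to X\ \text{ if }Xs\subseteq K.$$

There are finitely many. By induction, a nonterminal $X$ generates only members of $X$. So $\sigma$ generates only words $u$ with $us\in K$.

Conversely, let $x_1\dots x_ns\in K$ and take a chart. Number the gaps so that $x_i$ runs from $i-1$ to $i$ and $s$ runs from $n$ to $0$. By (a) and (b), $d(0,n)\le m$ and $\sigma\to I_{0n}$ is a production.

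Call a pair $i<j$ *parsed* if $d(i,j)\le m$ and the nonterminal $I_{ij}$ generates $x_{i+1}\dots x_j$. Every pair $i-1,i$ is parsed, by (b). So we may take a shortest chain

$$0=g_0<g_1<\dots<g_l=n$$

whose consecutive pairs are parsed. If $l\ge2$, Lemma 11 gives three consecutive members $i<j<k$ with $d(i,k)\le m$. By (a) and (c), $I_{ik}\to I_{ij}\,I_{jk}$ is a production. The pair $i,k$ is then parsed and $j$ can be deleted, a contradiction. Hence $l=1$, and $\sigma$ generates $x_1\dots x_n$. □

#### Effectivity

Theorem 6 asserts only that a context-free grammar exists. One can also be computed from $G$, given $\preceq$ on the basic types occurring in $G$.

Name the sets by expressions $[x]$, $E*F$ and $E^\perp$, cancelling double occurrences of $\perp$. Here $[x]$ names $\{x\}^{\perp\perp}$ and $E*F$ names $(EF)^{\perp\perp}$. Lemma 10 names $I_{ij}$ by an expression with $d(i,j)$ letters. Written as productions, the memberships and inclusions in its proof arise by these steps:

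- $[x]\to x$ and $[x]^\perp\to y$, for an axiom $xy$;
- from $E\to x$, $F\to y$ and $H\to E\,F$, obtain $H\to z$, for a merging triple $(x,y,z)$;
- from $E^\perp\to x$ and $F^\perp\to y$, obtain $(E*F)^\perp\to z$, for a joining triple $(x,y,z)$;
- $E*F\to E\,F$;
- from $H\to E\,F$, obtain $E^\perp\to F\,H^\perp$, $\ H*J\to E\,(F*J)$ and $J*H\to(J*E)\,F$.

The calculations in that proof show that these steps yield only true memberships and inclusions. In a chart, the memberships and the inclusions used at a Merge involve expressions with at most $m$ letters, by (b). The last step never makes the largest expression smaller. So every chart production used in the proof of Theorem 8 can be obtained within the finite set of expressions having at most $m$ letters. Close under the steps within that set, and add $\sigma\to E$ whenever $E^\perp\to s$ has been obtained. This computes the required grammar.

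## References

[1] S. Bayer and M. Johnson. Features and agreement. In *Proceedings of the 33rd Annual Meeting of the ACL*, 1995.

[2] U. Berger and H. Schwichtenberg. An inverse of the evaluation functional for typed λ-calculus. In *Proceedings of LICS*, 1991.

[3] W. Buszkowski. Compatibility of a categorial grammar with an associated category system. *Zeitschrift für mathematische Logik und Grundlagen der Mathematik* 28, 1982.

[4] A. Clark. The syntactic concept lattice: Another algebraic theory of the context-free languages? *Journal of Logic and Computation* 25, 2015.

[5] J. Dörre and S. Manandhar. On constraint-based Lambek calculi. arXiv:cmp-lg/9508008, 1995.

[6] J.-Y. Girard. Linear logic. *Theoretical Computer Science* 50, 1987.

[7] J. Lambek. The mathematics of sentence structure. *American Mathematical Monthly* 65, 1958.

[8] Z. Lin and Y. Wang. Context-freeness of Lambek grammars with finite atomic assumptions. arXiv:2612.48941.

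[9] M. Okada. A uniform semantic proof for cut-elimination and completeness of various first and higher order logics. *Theoretical Computer Science* 281, 2002.

[10] M. Pentus. Lambek grammars are context free. In *Proceedings of LICS*, 1993.

[11] M. Pentus. Product-free Lambek calculus and context-free grammars. *Journal of Symbolic Logic* 62, 1997.

[12] N. Veltri. Normalization by evaluation for the Lambek calculus. arXiv:2204.06719, 2022.

[13] D. Yetter. Quantales and (noncommutative) linear logic. *Journal of Symbolic Logic* 55, 1990.
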